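# The Price of Predictable Recruitment in Federated Selective-Risk Certification: Exact Widths and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A server certifying selective risk may choose its next client after reading earlier private releases. Fed-SRC allows this and covers its $m$ thresholds by a union bound. We determine what such recruitment actually costs. For the realized mixture of $K$ clients, we find the minimax simultaneous width to first order, for every risk target $r$ and every ratio of $\log\min\{m,K\}$ to $\log(1/\alpha)$. With $n$ records, fixed confidence, and $r\le1/2$, the half-width is asymptotic to
$$\sqrt{\frac{(1-r)^2+2\sqrt{r^3(1-r)}}{6}\cdot\frac{\log\min\{m,K\}}{n}}.$$
The lower bound holds although each client is i.i.d., the recruitment rule is public and reads only noised histograms, and the estimator sees every raw record. We also find the exact first-order width of the Gaussian-noised contrast count and give finite-sample anytime certificates. In one of them, the union factor $m$ becomes $m^{\max\{r,1-r\}}$. For a mixture declared in advance, the existing transfer term absorbs the whole cost of recruitment.

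## 1 Introduction

A selective predictor accepts an output when its score clears a threshold. Its risk on accepted outputs is at most $r$ exactly when the contrast $(\ell-r)\mathbf 1\{\text{accept}\}$ has nonpositive mean. Akter, Shihab, and Sharma (2026) introduced Fed-SRC to certify this from private client histograms. Their server may recruit adaptively. It bounds the contrast under the mixture it happened to collect, and then pays a total-variation term to reach the deployment mixture. That term vanishes if the realized mixture is deployed.

The Fed-SRC width contains $\log m$, and there are reasons to suspect a proof artifact. Under a fixed schedule, nested thresholds cost no logarithm. Client laws do not change over time. The server also knows its own rule, so it might correct any bias that the rule creates. We ask whether it can, and what width is left if it cannot.

**Contributions.** We show that, for the worst rule, no correction helps to first order. The exact width is governed by a variance profile that we compute in closed form (Proposition 1 and Theorem 3). At fixed confidence and with $K\ge m\to\infty$, a given width needs three to four times fewer records than the Hoeffding union bound requires. The same profile gives the exact width of the private count (Theorem 4), and the underlying inequality yields anytime certificates (Theorem 2). The cost arises only when the target mixture depends on the transcript (Proposition 5).

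## 2 Closest Work

The protocol is that of Akter et al. (2026). Yu and Liu (2026) give a variance-adaptive selective-risk certificate for i.i.d. data. For such data, the DKW inequality makes uniformity over thresholds essentially free (Massart, 1990).

For adapted data, thresholds need not obey a uniform law (Rakhlin et al., 2015). The order $\sqrt{n\log m}$ for their empirical process follows from Littlestone-dimension arguments (Ben-David et al., 2009). A family of $K$ laws is $1/K$-smooth, so smoothed online learning is also relevant (Haghtalab et al., 2024; Blanchard et al., 2026). Mineiro and Howard (2023) and Hultberg et al. (2026) build anytime bands for an average conditional distribution function, using a multiscale union bound and a search tree, respectively. These works do not identify the leading constant or its dependence on the risk target and confidence level. Nor do they give a lower bound for estimators that know the sampling rule and the source of each record.

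We borrow several ideas. Fractional moments of a union bound go back to Gallager (1965). Centering a Brownian bridge by its mean, which produces the constant $1/12$, is due to Watson (1961). Our recruiter uses posterior matching (Horstein, 1963; Shayevitz and Feder, 2011). Proposition 5 uses the reward-stack representation of bandits (Lattimore and Szepesvári, 2020).

## 3 Problem Setup

### 3.1 Records, clients, and releases

A record $W=(S,\ell)\in[0,1]^2$ has a score and a loss. Fix thresholds $\lambda_1<\dots<\lambda_m$ in $[0,1]$ and a target $r\in[0,1]$. Put
$$D_j(W)=(\ell-r)\mathbf 1\{S\ge\lambda_j\},\qquad d_{Q,j}=\mathbb E_QD_j.$$
Acceptance is the case $r=0$, $\ell\equiv1$.

Client $k\in[K]$ produces independent records from a fixed law $P_k$. Before release $t$, a *rule* picks a client and a batch size, using earlier releases and public coins. The client bins its batch by the thresholds. It releases the count and total loss of each bin, with independent $N(0,\sigma_t^2)$ noise on every coordinate. The scale $\sigma_t\ge0$ is predictable.

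Let $N_t$ be the number of records so far, $\bar w_t$ the clients' shares, and $\bar Q_t=\sum_k\bar w_{k,t}P_k$. Let $D_{j,t}$ be the sum of $D_j$ over these records. Suffix sums of the releases give $\widetilde D_{j,t}=D_{j,t}+\Xi_{j,t}$, where $\Xi$ is noise. Write
$$M_{j,t}=D_{j,t}-N_td_{\bar Q_t,j},\qquad V_t=(1+r^2)\,m\sum_{i\le t}\sigma_i^2 .$$
Thus $V_t$ is the accumulated noise variance at the lowest threshold. We drop $t$ at the final release.

### 3.2 Desired guarantee

For a rule that collects $n$ records, consider the infimum of all $\rho$ for which some estimator satisfies
$$\mathbb P\Big[\max_j n\,|\hat d_j-d_{\bar Q,j}|>\rho\Big]\le\alpha\qquad\text{for all }P_1,\dots,P_K.$$
The estimator may be designed for the rule. It sees the coins, client identities, releases, and raw records. Let $\rho^\star$ be the supremum of this radius over rules, at a given constant noise scale $\sigma$. Throughout,
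$$L=\log\min\{m,K\},\qquad a=\log(1/\alpha),\qquad\Gamma=L+a.$$

## 4 Fractional-Moment Certificates

### 4.1 The variance profile

For a law $P$ of $(U,Y)$ on $[0,1]\times[-r,1-r]$, set $X(u)=Y\mathbf 1\{u\le U\}$ and
$$\kappa(P)=\operatorname{Var}\Big(\int_0^1X\Big),\qquad\beta(P)=\int_0^1\operatorname{Var}X(u)\,du-\kappa(P).$$
Here $\kappa$ is the variance that all thresholds share, and $\beta$ is the variance that separates them. Define
$$v_r(q)=\max_P\{\beta(P)+q\kappa(P)\}.$$

**Proposition 1 (Closed form).** We have $v_r=v_{1-r}$. Let $r\le1/2$ and $s=1-r$. For $q\ge s$, $v_r(q)=q/4$. For $0\le q<s$, put $x_0=\min\{1-q,1/2\}$, $z=\sqrt{rx_0(1-x_0)/s}$, and $p=\max\{q,z\}$. Then, with $0/0=0$,
$$v_r(q)=\frac{s^2}{1-q}\Big(\frac{1-p^3}{12}+\frac{pz^2}{2}+\frac{2z^3}{3}+\frac{z^4}{4p}\Big).$$
In particular, $v_0(q)=(1+q+q^2)/12$ on $[0,1]$, and $v_r(0)=(s^2+2\sqrt{r^3s})/12$.

### 4.2 A private anytime certificate

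**Theorem 2 (Finite-sample certificate).** Take either

* (a) $0<q\le1$ and $v=(1+q+q^2)/12$, or
* (b) $q=\max\{r,1-r\}$ and $v=q/4$.

Fix caps $n,V$ and a sign. With probability at least $1-\alpha$, for all $j$ and all $t$ with $N_t\le n$ and $V_t\le V$,
$$\pm\big(\widetilde D_{j,t}-N_td_{\bar Q_t,j}\big)\le\sqrt{2(nv+qV)\Big(\log m+\frac1q\log\frac2\alpha\Big)}.\tag{1}$$
The clean counts satisfy, for $x>0$,
$$\mathbb P\big[\exists j,t:\ N_t\le n,\ \pm M_{j,t}\ge x\big]\le m^{\max\{r,1-r\}}e^{-2x^2/n}.\tag{2}$$

Applying (1) to geometric sequences of caps, with summable error budgets, covers all rounds. The result can replace the sum of the sampling and noise widths in Fed-SRC, for both contrast and acceptance. The releases, and hence their privacy, are unchanged.

## 5 Guarantees

Define
$$B_r(n,V)=\inf_{0<q\le1}\sqrt{2\big(nv_r(q)+qV\big)\big(L+a/q\big)}.$$
In the next two theorems, $r$ is fixed and the other parameters follow any sequence with $\alpha\le1/4$, $\Gamma\to\infty$, and $\Gamma=o(n)$.

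**Theorem 3 (Minimax width under a public rule).** If $\sigma^2\Gamma^3=o(n)$, then
$$\rho^\star=(1+o(1))\,B_r(n,0).$$
The clean empirical contrast attains this radius without using the rule.

**Theorem 4 (Exact width of the private count).** Let $V=O(n)$. Consider all client laws, rules collecting $n$ records, and constant noise scales for which the final $V_t$ is at most $V$. The supremum of the $(1-\alpha)$-quantile of $\max_j|\widetilde D_j-nd_{\bar Q,j}|$ is $(1+o(1))B_r(n,V)$.

The lower-bound rule searches for a threshold at which sampling errors accumulate. It cannot compute those errors, because it does not know the laws. It therefore uses each release as the address of further clients, whose constant losses encode the error. Only one address is read per batch. The estimator then cannot tell whether those clients report the error or its negative.

**Proposition 5 (Declared mixtures).** Fix weights $w$ in advance and let $Q_w=\sum_kw_kP_k$. For any rule, with probability at least $1-\alpha$, for all $j$ and all $t$ with $1\le N_t\le n$,
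$$|D_{j,t}-N_td_{Q_w,j}|\le8\sqrt n+\sqrt{na/2}+\tfrac12N_t\|w-\bar w_t\|_1 .$$

The last term is the weight mismatch that Fed-SRC already charges. The other two involve neither $m$ nor $K$.

## 6 Discussion and Conclusion

The threshold logarithm is removable for a declared mixture. For the realized mixture it is unavoidable, and it stops growing at $m=K$. When $a=o(L)$, the radius is $\sqrt{2v_r(0)nL}$ to first order. For $K\ge m$, the fraction of Hoeffding's sample size that is actually needed is therefore $4v_r(0)$:

| Target $r$ | 0 | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|---|
| $4v_r(0)$ | 0.333 | 0.290 | 0.267 | 0.255 | 0.250 |

Confidence and multiplicity do not enter through $L+a$ alone. At $r=1/2$, for example,
$$B_{1/2}(n,0)=\tfrac12\Big(\sqrt{na/2}+\sqrt{n(L+a)/2}\Big),$$
which is the midpoint of the single-threshold and union-bound widths.

## Limitations

Theorems 3 and 4 are first-order statements, and the gain from the threshold factor is modest on small grids. They concern uniform widths under the worst rule and laws. Benign rules, low-variance populations, and a single certify-or-abstain decision may be cheaper. Theorem 4 treats the noised suffix count and does not claim that this is the best private estimator. Bound (1) uses the largest noise variance across thresholds, so a threshold-specific envelope can be narrower near the top of the grid. We report no experiments.

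## Appendix A: Supporting Statements

**Lemma 6 (Fractional Hoeffding lemma).** Let $\pi$ be a probability vector and $h>0$. For one record and a fixed sign, let $x_j=\pm(D_j-\mathbb ED_j)$. Then
$$\mathbb E\Big(\sum_j\pi_je^{hx_j}\Big)^q\le e^{qh^2v/2}$$
in cases (a) and (b) of Theorem 2. It also holds in case (c): $0<q\le1$ and $v=e^{3h}v_r(q)$.

**Lemma 7 (From thresholds to clients).** Let $l\ge1$ be an integer, $x=\log(4K/\alpha)$, and $n\ge2^lx$. After independent tie-breaking, there are $K2^l+1$ nested acceptance events, determined by the client laws, with the following property. With probability at least $1-\alpha$, after $n$ records every $M_j$ is within $Cl2^{-l/2}\sqrt{nx}$ of the contrast martingale of one of these events. The constant $C$ is absolute.

**Lemma 8 (Dual form).**
$$B_r(n,V)=\max_P\Big\{\sqrt{2n\beta(P)L}+\sqrt{2(n\kappa(P)+V)a}\Big\}.$$
The maximum is approached by finitely supported laws with $Y\in\{-r,1-r\}$ and $\beta,\kappa>0$.

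## Appendix B: Proofs

### B.1 Proof of Proposition 1

Negating $Y$ gives the symmetry. Let $r\le1/2$, $q\le s$, and $c=1-q>0$. For the seminorm $\|g\|^2=c\int g^2-c^2(\int g)^2$,
$$c(\beta+q\kappa)=\mathbb E\|X-\mathbb EX\|^2,\qquad\langle\mathbf 1_{[0,x/c]},\mathbf 1_{[0,x'/c]}\rangle=\min\{x,x'\}-xx'.$$

Since $r\le x_0$, we have $z\le x_0\le1-p\le c$. Write $\Theta=cU$ and define a probability law $P$ with three parts:

* $Y=s$, with $\Theta$ of density one on $[z,1-p]$;
* $Y=s$ and $\Theta=1-p$, with mass $(p^2-z^2)/(2p)$;
* $\Theta=x_0$ and $Y\in\{s,-r\}$ of mean zero, with mass $(p+z)^2/(2p)$.

Let $e(x)=\mathbb E_P[Y(\min\{x,\Theta\}-x\Theta)]$. It solves $-e''=\mathbb E_P[Y;\Theta\in dx]$ with $e(0)=e(1)=0$. Hence $e(x)=\frac s2(x(1-x)-z^2)$ on $[z,1-p]$, and $e$ is affine on each remaining piece. The left piece is tangent to this parabola. So is the right piece when $p=z$, and otherwise $1-p=c$. Thus, on $[0,c]$, $e$ lies above the parabola and is largest at $x_0$.

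Put
$$f(x,y)=\|y\mathbf 1_{[0,x/c]}-\mathbb E_PX\|^2-\|\mathbb E_PX\|^2=y^2x(1-x)-2ye(x).$$
On $[0,c]$ we have $f(x,s)\le s^2z^2$ and $f(x,-r)\le f(x_0,-r)=s^2z^2$. Convexity in $y$ gives $f\le s^2z^2$ everywhere, with equality $P$-almost surely.

A variance is at most the mean squared distance to any fixed point. Every law therefore has $c(\beta+q\kappa)\le s^2z^2+\|\mathbb E_PX\|^2$, with equality at $P$. Using $s^2z^2=\mathbb E_Pf=\mathbb E_P\|X\|^2-2\|\mathbb E_PX\|^2$, we obtain
$$cv_r(q)=\frac{s^2}{2}\Big[z^2+\int_z^{1-p}x(1-x)\,dx+\frac{(p^2-z^2)(1-p)}2+\frac{(p+z)^2z^2}{2p}\Big].$$
Expanding gives the stated formula.

At $q=s<1$, the law $P$ has $U=1$ and a fair two-valued $Y$, so $v_r(s)=s/4$. This value is also correct when $s=1$, since $\beta+\kappa\le1/4$. For $q\ge s$, we have $\beta+q\kappa\le(q/s)(\beta+s\kappa)\le q/4$, and the same law attains the bound. ∎

### B.2 Proof of Lemma 6

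Replacing $(\ell,r)$ by $(1-\ell,1-r)$ reverses the sign, so take the plus sign. Put $\theta=qh$. When $q=1$, cases (a) and (b) follow from Hoeffding's lemma, so assume $q<1$ in those cases.

**Case (a).** The map $x\mapsto(\sum_j\pi_je^{hx_j})^q$ is the exponential of a convex function, and so is convex. With $A_j=\mathbf 1\{S\ge\lambda_j\}$,
$$D_j=(1-r)\,\ell A_j+r\,\big(-(1-\ell)A_j\big).$$
By Jensen's inequality we may take $\ell$ binary and treat the two terms separately. After centering, each has the joint law of $(\mathbf 1\{U\le u_j\}-u_j)_j$ for a uniform $U$ and suitable $u_j$. It remains to bound $\mathbb EG^q$ for $G=\sum_j\pi_je^{h(\mathbf 1\{U\le u_j\}-u_j)}$.

Let $c=1-q$ and $u_0=q(1/\theta-1/(e^\theta-1))\in(0,q)$, so that
$$u_0e^\theta+q-u_0=(e^\theta-1)/h.\tag{3}$$
Let $[u]$ denote $u$ clipped to $[u_0,u_0+c]$, and set $F(u)=\mathbb Ee^{h(\mathbf 1\{U\le u\}+[U])}$. Then $F'(u)=(e^h-1)e^{h[u]}$, and (3) gives $F(u_0)=e^{hu_0}(e^h-1)/h$. Thus $F$ equals the convex function $e^{hu}(e^h-1)/h$ on the clipping interval and follows its tangents outside. Consequently
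$$\mathbb E\big[Ge^{h[U]}\big]\le(e^h-1)/h.$$
Equation (3) also gives $\mathbb Ee^{-\theta[U]/c}=e^{-\theta u_0/c}(1-e^{-\theta})/\theta$.

Apply Hölder's inequality to $G^q=(Ge^{h[U]})^qe^{-\theta[U]}$. With $k(x)=\log\frac{\sinh(x/2)}{x/2}$, this yields
$$\log\mathbb EG^q\le qk(h)+ck(\theta)+q\Big(\frac\theta2\coth\frac\theta2-1\Big).$$
Since $k(x)\le x^2/24$ and $x\coth x\le1+x^2/3$, the right side is at most $qh^2(1+q+q^2)/24$.

**Case (b).** Let $s=1-r$, $\pi'_j\propto\pi_je^{-h\mathbb ED_j}$, and $\bar D=\sum_j\pi'_jD_j$. Jensen's inequality gives
$$\sum_j\pi_je^{hx_j}=\frac{\sum_j\pi'_je^{hD_j}}{\sum_j\pi'_je^{h\mathbb ED_j}}\le e^{-h\mathbb E\bar D}\sum_j\pi'_je^{hD_j}.$$
Let $\chi$ be the chord of $e^{\theta x}$ over $[-r,s]$. Suppose $\ell\ge r$, so that all $D_j\in[0,s]$, and put $y=1+\bar D(e^\theta-1)/s$. Monotonicity of $L^p$ norms, convexity, and weighted AM–GM give
$$\Big(\sum_j\pi'_je^{\theta D_j/q}\Big)^q\le\Big(\sum_j\pi'_je^{\theta D_j/s}\Big)^s\le y^s\le sye^{-\theta r}+re^{\theta s}=\chi(\bar D).$$
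This argument is valid for either sign of $\theta$. When $\ell<r$, apply it to $(-D,-\theta)$ with $r$ and $s$ exchanged. Finally, Hoeffding's lemma for a two-point law gives $\mathbb E\chi(\bar D)\le e^{\theta\mathbb E\bar D+\theta^2/8}$.

**Case (c).** Let $\phi(t)=(\sum_j\pi_je^{thx_j})^q$ and $\pi_t\propto\pi e^{thx}$. Then
$$\phi''(t)=qh^2\phi(t)\big[(1-q)\operatorname{Var}_{\pi_t}x+q\,\mathbb E_{\pi_t}x^2\big].$$
For $t\in[0,1]$, we have $\phi(t)\le e^h$ and $\pi_t\le e^{2h}\pi$. Hence $\phi''(t)\le e^{3h}\phi''(0)$. Take $U=\pi\{j:\lambda_j\le S\}$ and $Y=\ell-r$. The bracket at $t=0$ then has mean $\beta+q\kappa\le v_r(q)$. Since $\mathbb E\phi'(0)=0$, Taylor's formula gives $\mathbb E\phi(1)\le1+qh^2e^{3h}v_r(q)/2$. ∎

### B.3 Proof of Theorem 2

Take the plus sign, the other being identical. Stop before the first release that would exceed a cap, which is a predictable decision. Reveal each batch one record at a time, and then reveal its noise.

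After $i$ records, let
$$\Phi=\Big(\frac1m\sum_je^{hM_j}\Big)^qe^{-iqh^2v/2}.$$
Lemma 6 with $\pi_j\propto e^{hM_j}$ shows that $\Phi$ is a supermartingale. Ville's inequality in case (b), with $qh=4x/n$, gives (2).

Let $\theta=qh$. For a standard Brownian motion $\mathsf B$, define
$$\psi(x,y)=\mathbb E\exp\Big(\theta\max_j\big\{x_j+\mathsf B\big((m-j+1)y/m\big)\big\}\Big),\qquad\Psi_t=\psi(\Xi_{\cdot,t},V-V_t).$$
A release adds to $\Xi$ a vector of exactly this Brownian form, with $y=V_t-V_{t-1}$. Thus $\Psi$ is a martingale. Jensen's inequality gives $\Psi_t\ge e^{\theta\max_j\Xi_{j,t}}$, and the reflection principle gives $\Psi_0\le2e^{\theta^2V/2}$.

The two processes move at different steps, so $\Phi\Psi$ is a supermartingale. By Ville's inequality, with probability at least $1-\alpha$, at all releases before stopping,
$$\max_jM_{j,t}+\max_j\Xi_{j,t}\le\frac{\log m+q^{-1}\log(2/\alpha)}h+\frac h2(nv+qV).\tag{4}$$
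Choosing the minimizing $h$ gives (1). ∎

The bound (4) also holds in case (c). Its $\log m$ counts only the indices of $M$, which need not be those of $\Xi$. Omitting $\Psi$ gives the same bound for $M$ alone with $V=0$.

### B.4 Proof of Lemma 7

Let $S'$ be a score drawn from $K^{-1}\sum_kP_k$. Give a record with score $s$ the rank $\Theta=\mathbb P(S'>s)+\Upsilon\,\mathbb P(S'=s)$, where $\Upsilon$ is an independent uniform variable. The rank is uniform under the average law, so it has density at most $K$ under each client. Each acceptance event is almost surely of the form $\{\Theta\le u\}$. Take the family in which $u$ is a multiple of $2^{-l}/K$.

At level $i\ge1$, divide $[0,1]$ into $K2^i$ equal cells. Each cell has a count martingale and a contrast martingale. Their increments are bounded by one, and their total conditional variances are at most $n2^{-i}$. By Freedman's (1975) inequality, each exceeds $\sqrt{2n2^{-i}y}+2y/3$ in absolute value with probability at most $2e^{-y}$. With $y=x+2i$, these probabilities sum to less than $\alpha$.

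Let $i^*\ge l$ be the least integer with $2^{i^*}\ge n/x$. For $i\le i^*$, the bound above is at most $Ci2^{-i/2}\sqrt{nx}$. Round $u$ down at levels $l,\dots,i^*$. Each refinement adds at most one cell. The last partial cell contributes at most its full cell's count plus compensator, which is at most $2n2^{-i^*}+Ci^*2^{-i^*/2}\sqrt{nx}$. Since $n2^{-i^*}\le2^{-i^*/2}\sqrt{nx}$, summing proves the claim. ∎

### B.5 Proof of Lemma 8

For $q\ge1$, $v_r(q)=q/4$, so the infimum defining $B_r$ may be taken over all $q>0$. The functionals $\beta$ and $\kappa$ are the variances of $X-\int X\in L^2$ and of $\int X$. They are therefore concave and weakly continuous on the compact set of laws.

The product $(n\beta+q(n\kappa+V))(L+a/q)$ is convex in $q$. Sion's minimax theorem exchanges the infimum and maximum, and minimizing over $q$ gives the formula.

Replacing $Y$ by an endpoint-valued variable with the same conditional mean cannot decrease either variance. Discretizing $U$ and perturbing slightly gives the last claim. ∎

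### B.6 Proof of the upper bounds in Theorems 3 and 4

Pass to a subsequence on which $L/\Gamma$ and $V/n$ converge. By Lemma 8, $B_r/\sqrt{n\Gamma}$ is a positive continuous function of these ratios.

If $m>K$, use Lemma 7 to replace the thresholds by $K2^l+1$ nested events, at cost $O(l2^{-l/2}\sqrt{n\Gamma})$. Fix $q$ and apply (4) in case (c) to both signs, omitting the noise for Theorem 3. Splitting $\alpha$ three ways changes $a$ by $O(1)$.

Choose $h=\sqrt{2(L+a/q)/(nv_r(q)+qV)}$. Then $h\to0$, so $e^{3h}\to1$. Take the limit along the subsequence, let $l\to\infty$, and optimize over $q$. ∎

### B.7 Proof of the lower bound in Theorem 3

Pass to a subsequence with $L/\Gamma\to\tau$, and fix $\delta\in(0,1)$. We use the following change of measure.

$(\ast)$ Suppose an event has $\mathbb Q$-probability at least $1/2-o(1)$. Its $\mathbb P$-probability eventually exceeds $\alpha$ if $\mathbb P=\mathbb Q$. The same holds if $a\to\infty$ and $d\mathbb Q/d\mathbb P\le e^{(1-\delta/2)a}$ with $\mathbb Q$-probability $1-o(1)$.

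If $\tau=0$, use one client whose records are always accepted. Its losses are Bernoulli$(1/2\pm\epsilon)$ under $\mathbb P_\pm$ and fair under $\mathbb Q$, where $\epsilon^2=(1-\delta)a/(2n)$. Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P_\pm)$ has mean $(1-\delta+o(1))a$ and variance $O(a)$. Any estimate lies weakly on one side of $1/2-r$ with $\mathbb Q$-probability at least $1/2$. By $(\ast)$, $\rho^\star\ge n\epsilon$ eventually, which matches $B_r(n,0)\sim\sqrt{na/2}$ as $\delta\to0$.

From now on, $\tau>0$.

**Step 1: Parameters.** Fix a law $P$ as in the last part of Lemma 8, with atoms $(u_i,y_i)_{i\le d}$ and masses $p^0_i>0$. For $z\in\mathbb R^d$, write
$$z(u)=\sum_iz_iy_i\mathbf 1\{u\le u_i\},\qquad\bar z=\int_0^1z(u)\,du.$$
Let $\Sigma=\operatorname{diag}(p^0)-p^0p^{0\top}$. Under $N(0,\Sigma)$, we have $\mathbb E\bar z^2=\kappa$ and $\mathbb E\int(z-\bar z)^2=\beta$.

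Let $R$ be a large constant. Below, $C$ does not depend on $R$, $C_R$ may, and $o_R(1)\to0$ as $R\to\infty$. Truncating and rounding the Gaussian gives a finitely supported symmetric law $\nu$ in the ball of radius $R$, with Wasserstein distance $W_2(\nu,N(0,\Sigma))\le R^{-3}$. Put
$$\epsilon=R^{-2}\sqrt{2(1-\delta)\tau/\beta},\qquad\vartheta=R^{-2}\sqrt{2(1-\delta)(1-\tau)/\kappa}.$$
Define the tilted law $\nu'(dz)=(1+\vartheta\bar z)\nu(dz)$ and the multiplier
$$g(u,z)=1+\epsilon\big(z(u)-\bar z-\mathbb E_{\zeta\sim\nu'}[\zeta(u)-\bar\zeta]\big).$$
Both $1+\vartheta\bar z$ and $g$ are $1+O(1/R)$. Moreover, $\int g(u,z)\,du=1$ and $\mathbb E_{\nu'}g(u,\zeta)=1$. Expanding to second order gives
$$\mu:=\mathbb E_{\nu'}\!\int\zeta g=\epsilon\beta+\vartheta\kappa+o_R(1)R^{-2},\qquad\iota:=\mathbb E_{\nu'}\!\int g\log g=\tfrac12\epsilon^2(\beta+o_R(1)),$$
and $\mathrm{KL}(\nu'\|\nu)=\frac12\vartheta^2(\kappa+o_R(1))$.

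**Step 2: A search driven by signals.** Let $\zeta_1,\zeta_2,\dots$ be i.i.d. from $\nu'$. A *stage* on a dyadic interval $I$ starts from the uniform density $f_0$ on $I$. It makes $T_0$ updates
$$f_t(x)=f_{t-1}(x)\,g(F_{t-1}(x),\zeta_t),$$
where $F_t$ is the distribution function of $f_t$. It then draws $\Lambda\sim f_{T_0}$.

Let $H$ consist of the endpoints of $I$ and all points $F_{t-1}^{-1}(u_i)$ for $t\le T_0$ and $i\le d$. The next stage uses the largest dyadic interval $I'\ni\Lambda$ whose closure avoids $H$. Then $I'\subsetneq I$ and $|I'|\ge\operatorname{dist}(\Lambda,H)/2$. Each function $\zeta_t(F_{t-1}(\cdot))$ is constant on $I'$.

Each $f_t$ is a density, and $f_t(x)$ is a martingale in $t$. Hence $(F_{t-1}(\Lambda),\zeta_t)$ has law $g(u,z)\,du\,\nu'(dz)$. Rescaling to $|I|=1$, we obtain
$$\mathbb E\sum_{t\le T_0}\zeta_t(F_{t-1}(\Lambda))=T_0\mu,\qquad\mathbb E\log f_{T_0}(\Lambda)=T_0\iota.$$
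Apply the entropy inequality $\int f\varphi\le\int f\log f+\log\int e^\varphi$ with $f=f_{T_0}$ and $\varphi=-(1-1/T_0)\log\operatorname{dist}(\cdot,H)$. Since $\int e^\varphi\le2|H|T_0$ and $|H|\le dT_0+2$, it gives
$$\mathbb E\log(|I|/|I'|)\le T_0\iota+O(\log T_0).$$
Fix $T_0$ so large that this is at most $T_0(\iota+R^{-5})$.

Start from $[0,1]$ and run $T\sim R^4\Gamma$ steps, with $T$ a multiple of $T_0$. Let $\Lambda^*$ be the last draw, and let $U_t$ be the value at $\Lambda^*$ of the distribution function used in step $t$. After rescaling, the stages are i.i.d. with a law that does not depend on $n$. For large $R$, the law of large numbers shows that, with probability $1-o(1)$:

1. every interval has length at least $e^{-(1-\delta/2)L}$;
2. $\sum_t\zeta_t(U_t)\ge T(\mu-R^{-3})$;
3. $\prod_t(1+\vartheta\bar\zeta_t)\le e^{(1-\delta/2)a}$.

**Step 3: A signal that tracks one batch's error.** Let $b\sim n/T$ be the batch size. Then $b\to\infty$ and $\sigma/\sqrt b=o(1/T)$. Put $\gamma=R^{-6}$ and draw atom probabilities $p\sim\mathrm{Dir}(\gamma bp^0)$. Let $o$ be the atom counts of the batch and $\xi=(o-bp)/\sqrt b$. Let $O$ comprise the raw batch and its release noise. Given $O$, the law of $p$ is $\Pi_o=\mathrm{Dir}(\gamma bp^0+o)$.

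We need two facts about a count vector $o'$. First,
$$\operatorname{TV}(\Pi_o,\Pi_{o'})\le C_R\|o-o'\|/\sqrt b.\tag{5}$$
To see this, represent each Dirichlet vector by independent gamma variables. The KL divergence between shapes $x,x'\ge1$ is at most $(x-x')^2/\min\{x,x'\}$. Every shape is at least $\gamma b\min_ip_i^0$, so Pinsker's inequality gives (5).

Second, under $\Pi_{o'}$, the vector $(o'-bp)/\sqrt b$ has mean $\frac{\gamma}{1+\gamma}(o'-bp^0)/\sqrt b$. Its centered part has second moment at most one. When $o'/b\to p^0$, that part converges in $W_2$ to $N(0,\Sigma/(1+\gamma))$, by the central limit theorem for gamma variables and convergence of covariances.

For each $o'$, couple this vector optimally in $W_2$ with $\nu$. Let $k(\cdot\mid p,o')$ be the resulting conditional law of the $\nu$-distributed variable.

Let $\mathcal N$ be a maximal $\sqrt b/T^2$-separated set among the count vectors within $T^2\sqrt b$ of $bp^0$. Then $|\mathcal N|\le(CT)^{4d}$. In Step 4, the atoms will be distinct pairs of a bin and a binary loss. The release therefore gives $o+e$ with $\mathbb E\|e\|^2\le C\sigma^2$. Let $\check o$ be the point of $\mathcal N$ nearest to $o+e$.

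Write $J=\|o-bp^0\|/\sqrt b$, so that $\mathbb EJ^2\le1+1/\gamma$. Eventually,
$$\|\check o-o\|/\sqrt b\le T^{-2}+(J+1)\mathbf 1\{J>T^2\}+2\|e\|/\sqrt b.$$
It follows that
$$\mathbb E\|\check o-o\|/\sqrt b=o(1/T),\qquad\mathbb E\|\check o-bp^0\|^2/b\le C/\gamma.\tag{6}$$

Before sampling the batch, draw a *table* with entries $Z_{o'}\sim k(\cdot\mid p,o')$ for $o'\in\mathcal N$. For the analysis, given $O$, couple $p$ maximally with $\check p\sim\Pi_{\check o}$, without using the table. Set $Z=Z_{\check o}$ if $\check p=p$, and otherwise draw $Z$ from $k(\cdot\mid\check p,\check o)$.

Given $O$, the law of $Z$ is exactly $\nu$. Thus $Z$ is independent of $O$. Equations (5) and (6) and the second fact give
$$\mathbb P(\check p\ne p)=o(1/T),\qquad\mathbb E\big\|(\check o-b\check p)/\sqrt b-Z\big\|^2\le CR^{-6}+o(1).\tag{7}$$

**Step 4: Clients and the public rule.** Fix a sign $\omega$. We define a prior on client laws, all drawn before calibration begins.

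Create a *data client* for each dyadic interval allowed by item 1 and each signal history of length less than $T_0$. These determine a distribution function $F$. The client's atoms are $(S,\ell)=(F^{-1}(u_i),y_i+r)$. It has its own independent $p$ and table from Step 3.

For each entry of each table, create $C_R$ *table clients* with score zero. Their constant binary losses encode $\omega Z_{o'}$. Add one filler client with score and loss zero.

There are at most $2e^{(1-\delta/2)L}$ intervals, and $T=O(L)$. The numbers of clients and of distinct scores are therefore $o(\min\{m,K\})$. Map these scores, together with the value 1, in order onto the lowest thresholds. Every cut $\{S\ge x\}$ with $x\in[0,1]$ then corresponds to a registered threshold.

The rule runs the search of Step 2, drawing each $\Lambda$ with public coins. In each step it does three things:

* It requests $b$ records from the current data client and computes $\check o$.
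* It requests $\lceil\sqrt b\rceil$ records from each table client of entry $\check o$.
* It decodes their noised losses and uses the result as the next signal.

If an interval becomes too short or the code is invalid, it abandons the search. It fills all remaining slots from the filler client. Table reads take $O(T\sqrt b)=o(n)$ records, so $b\sim n/T$ is feasible. By Chebyshev's inequality, the probability of any misread bit is $O(T\sigma^2/b)=o(1)$. The rule depends on neither $\omega$ nor the drawn laws.

**Step 5: The sign is hidden.** Let $\mathbb P_\omega$ be the joint law under this prior. Couple the real run with an ideal run, which never abandons the search and in which the table clients deliver $\zeta_t=\omega Z_t$ without error. Beyond the length limit, the ideal run uses fresh independent clients.

No data client is used twice, so the variables of Step 3 are i.i.d. across steps. Define
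$$d\mathbb Q_\omega=\prod_t(1+\vartheta\bar\zeta_t)\,d\mathbb P_\omega .$$
Under $\mathbb Q_\omega$ the steps remain i.i.d., and each $\zeta_t$ has law $\nu'$ and is independent of $O_t$. Here we use the symmetry of $\nu$. Hence **the estimator's entire view of the ideal run has the same law under $\mathbb Q_+$ and $\mathbb Q_-$.**

The density of each step is at most two, so (6) and (7) persist up to that factor. By Markov's and Chebyshev's inequalities, the following hold together with $\mathbb Q_\omega$-probability $1-o(1)$: the real and ideal runs agree, items 1–3 hold, and $\sum_t\|\xi_t-Z_t\|\le CTR^{-3}$.

Let $j^*$ be the threshold corresponding to $\Lambda^*$. Constant records contribute nothing to $M$. On this event,
$$\omega M_{j^*}=\sqrt b\sum_t\omega\xi_t(U_t)\ge\sqrt b\,T(\mu-CR^{-3})=:\rho_0,\tag{8}$$
and
$$\rho_0/\sqrt{n\Gamma}\to\sqrt{1-\delta}\,\Big(\sqrt{2\beta\tau}+\sqrt{2\kappa(1-\tau)}\Big)+o_R(1).$$

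For any estimator, let $\Delta=n\hat d_{j^*}-D_{j^*}$, computed on the ideal run and set to zero if item 1 fails. Its law is the same for both signs. So, for one sign, $\omega\Delta\ge0$ with probability at least $1/2$. The estimation error at $j^*$ is $\Delta+M_{j^*}$. It therefore has magnitude at least $\rho_0$ with $\mathbb Q_\omega$-probability at least $1/2-o(1)$.

Apply $(\ast)$ with item 3, noting that $\mathbb Q_\omega=\mathbb P_\omega$ when $\tau=1$. The prior-averaged probability of such an error exceeds $\alpha$. It therefore exceeds $\alpha$ for some fixed $P_1,\dots,P_K$, and so $\rho^\star\ge\rho_0$. Let $R\to\infty$ and $\delta\to0$, and optimize $P$ using Lemma 8. ∎

### B.8 Proof of the lower bound in Theorem 4

Pass to a subsequence with $L/\Gamma\to\tau$ and $V/n$ convergent. If $\tau=0$, use one release from an always-accepted client with fair binary losses. The error at the lowest threshold is a centered binomial plus an independent $N(0,V)$. By Cramér's moderate-deviation theorem, its quantile is $(1+o(1))\sqrt{2(n/4+V)a}$. This matches Lemma 8.

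If $\tau>0$, use the construction of B.7 with $\omega=+1$. Choose $\sigma$ so that a complete run has noise variance $V$. Then $\sigma^2=O(n/(m\Gamma))$ and $\Gamma=O(\log m)$, so $\sigma^2\Gamma^3=o(n)$. If $\tau=1$, the largest noise sum is $O_{\mathbb P}(\sqrt n)$, and (8) suffices.

Otherwise, split $a=a_1+a_2$ in the ratio $n\kappa:V$, and use $a_1$ in the construction. The rule reads only the lowest $o(m)$ bins. Their noise retains its law under $\mathbb Q_+$, so its partial sums are $o(\sqrt n)$ in probability, by Kolmogorov's inequality. By item 3, this and (8) hold together with $\mathbb P_+$-probability at least $(1-o(1))e^{-(1-\delta/2)a_1}$.

On a complete run, the other bins add an independent $N(0,(1-o(1))V)$ variable at $j^*$. It is at least $\sqrt{2(1-\delta)Va_2}$ with probability at least $c_\delta e^{-(1-\delta/2)a_2}$, for some $c_\delta>0$. The product of the two probabilities eventually exceeds $\alpha$. Since
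$$\sqrt{2n\kappa a_1}+\sqrt{2Va_2}=\sqrt{2(n\kappa+V)a},$$
we conclude as in B.7. ∎

### B.9 Proof of Proposition 5

Give each client an independent i.i.d. stack $W_{k,1},W_{k,2},\dots$ and serve requests from it in order. This preserves the law of the stream. Let $c_{k,i}(N)$ be $Nw_k-i+1$ clipped to $[0,1]$.

The weights $c_{k,i}(N_t)$ and the indicators of the records actually used both sum to $N_t$. Their $\ell_1$ distance is $N_t\|w-\bar w_t\|_1$. Since $D_j$ has range of length one, the two weighted sums of $D_j$ differ by at most half this distance. It remains to bound
$$G=\max_{N\le n,\,j}\Big|\sum_{k,i}c_{k,i}(N)\big(D_j(W_{k,i})-d_{P_k,j}\big)\Big|,$$
which does not involve the rule.

Changing $W_{k,i}$ changes $G$ by at most $c_{k,i}(n)$, and $\sum_{k,i}c_{k,i}(n)^2\le n$. McDiarmid's inequality gives $G\le\mathbb EG+\sqrt{na/2}$ with probability at least $1-\alpha$.

For an independent uniform $\Upsilon$, we have $c_{k,i}(N)=\mathbb P(i\le Nw_k+\Upsilon)$. By Jensen's inequality, replacing the weights by these indicators can only increase $\mathbb EG$. Condition on $\Upsilon$ and work in $L^2$. Doob's inequality in $N$, symmetrization, and Doob's inequality along the sorted scores each cost a factor of two. The conditional mean is thus at most eight times the square root of the number of records included at $N=n$. That number has expectation $n$, so $\mathbb EG\le8\sqrt n$. ∎
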